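# The Exact Worst-Case Cost Of Not Knowing The Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rieder, Kohl and Ruckdeschel measure the cost of an unknown radius of shrinking neighborhoods by the minimax inefficiency of asymptotically linear estimators. They characterize the optimal procedure and compute its cost model by model. For the same class of estimators, we determine how large the cost can be in any $L_2$-differentiable model.

For contamination neighborhoods, any radius interval $(a,b)$, and any convex, isotone, homogeneous risk that depends on both bias and variance, we find the exact supremum of the cost over all models. For mean square error it equals $(a+b)^2/(4ab)$ if $a\ge b^3$, is given through the root of a cubic if $0<a<b^3$, and is infinite if $a=0$. For general types of shrinking neighborhoods and $0<a<b<\infty$, we obtain sharp bounds in terms of $b/a$ alone.

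If the contamination radius is completely unknown and the scores have a log-concave law, the minimax increase of mean square error is at most 56.25%, in every dimension. If the scores are also symmetric and the target is real valued, the sharp bound is approximately 28.7%.

*Key Words and Phrases:* Infinitesimal neighborhoods; influence curves; radius–minimax estimator; least favorable model; log-concave scores; convex order.

*AMS/MSC classification:* 62F35, 62C20, 60E15.

## 1 Introduction and Summary

### 1.1 The Numerical Evidence

collected by Rieder, Kohl and Ruckdeschel (2008; RKR below) suggests that ignorance of the neighborhood radius is cheap. With no information on the contamination radius, maximum mean square error (MSE) need exceed its minimax value by only 18.1% for normal location, 38.1% for exponential scale, and 50.5% for normal scale. If the radius is known up to a factor 3, the excess is below 12.5% in most of their examples.

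Their main result, Theorem 2.1, describes the procedure that achieves these values. It bounds the inefficiency by two ratios, one of biases and one of standard deviations. It shows that the procedure does not depend on the risk if the radius is completely unknown. Under further smoothness and monotonicity assumptions, it identifies the least favorable radius on a bounded interval.

The theorem does not say how large the cost is, since its bound involves the optimal influence curves of the model at hand. This leaves open whether the small numbers are due to the method or to the examples.

### 1.2 In This Paper

the ideal model is varied as well, and the cost is maximized over it. The pairs (bias, standard deviation) that a model permits generate a convex subset of the plane. The cost can only grow if this set is replaced by a suitable supporting line segment. Under contamination, each such segment is a limit of location models. The maximization over all models thus reduces to one real parameter, and for MSE we carry it out explicitly.

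As in RKR, both the procedures and their benchmarks are asymptotically linear estimators.

### 1.3 Three Answers

are obtained.

(i) *The worst case is known exactly.* For contamination neighborhoods, Theorem 2.1 gives the supremum of the cost over all models, on every radius interval. It does not depend on the dimension. It is infinite as soon as the interval reaches down to $0$, so the small values of RKR are not universal.

(ii) *A bounded ratio of the radii suffices in every model.* If $0<a<b<\infty$, tuning for MSE at radius $\sqrt{ab}$ loses at most the factor $(a+b)^2/(4ab)$, whatever the type of neighborhood. In particular, $b/a=2$ is the largest ratio that always guarantees 12.5%. The same procedure has the best possible guarantee simultaneously for all convex homogeneous risks that weight pure bias and pure standard deviation equally (Theorem 2.2).

(iii) *For completely unknown radius, the law of the scores decides.* Under contamination, log-concave scores keep the minimax MSE-inefficiency at or below $25/16$ in all dimensions. Under two kinds of symmetry we find the sharp constants (Theorem 2.3). A comparison theorem for spherical scores proves monotonicities that are visible in the tables of RKR (Theorem 2.4, Section 3).

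### 1.4 Comparison With Earlier Work

RKR draw their theorem from Ruckdeschel and Rieder (2004; Theorem 6.1), Kohl (2005; Lemma 2.2.3), and a report of Ruckdeschel. Kohl, Ruckdeschel and Rieder (2010) implement the procedure in general models, and Ruckdeschel (2010) carries the criterion to second order for location. These papers evaluate the cost in particular models. We know of no earlier determination of its supremum over models. Proposition 2.5 below also removes the differentiability assumptions and condition (2.27) from the characterization in RKR.

Armstrong, Kline and Sun (2025) study the same ratio criterion for nonlinear estimators in a bivariate normal experiment. Such data-driven adaptation, in the tradition of Lepski (1990), is a different problem, and our lower bounds do not apply to it.

Several of our tools are classical. The reduction to a segment resembles the hardest one-dimensional subproblems of Donoho (1994). Theorem 2.2(a) ends with the two-point case of Kantorovich's inequality. One solution that serves many norms at once is a theme of approximation algorithms; confer Goel and Meyerson (2006). The quantity $K(Y)$ below is a normalized value of Peetre's $K$-functional for $(L_1,L_2)$. The inequality between standard deviation and Gini's mean difference for log-concave laws is known; confer Mohammed (2026).

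Section 2 contains the setup and the results, and Section 3 applies them to particular models. The proofs follow in Section 4, and some values are tabulated in Section 5.

## 2 General Concept

### 2.1 Setup

#### 2.1.1 Ideal model

We fix one member $P$ of an $L_2$-differentiable model with $k$-dimensional parameter, scores $\Lambda$, and regular Fisher information $\mathcal I=\mathrm E\,\Lambda\Lambda'$. The transformation to be estimated has derivative $D\in\mathbb R^{p\times k}$ of rank $p$. An asymptotically linear estimator is identified with its partial influence curve (pIC) at $P$, a function

$$\eta\in L_2^p(P),\qquad \mathrm E\,\eta=0,\qquad \mathrm E\,\eta\Lambda'=D ;$$

confer Rieder (1994; Section 4.2). We put $\sigma(\eta)=\|\eta\|_2=(\mathrm E|\eta|^2)^{1/2}$.

#### 2.1.2 Neighborhoods

On neighborhoods of radius $r/\sqrt n$, the maximal asymptotic bias is $r\,\omega(\eta)$. We only assume that $\omega$ maps the pICs to $(0,\infty]$, is convex and lower semicontinuous in $L_2$, and is somewhere finite. The bias terms for contamination, total variation, Hellinger, and conditional neighborhoods are suprema of maps $\eta\mapsto|\mathrm E\,\eta\zeta|$ over bounded tangents $\zeta$, and are covered.

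Let $\Psi$ be the set of pICs with finite $\omega$, and let $\omega_{\min}$ and $\sigma_{\min}>0$ be the infima of $\omega$ and $\sigma$ over $\Psi$.

For contamination, $\omega(\eta)=\operatorname{ess\,sup}_P|\eta|\ge\sigma(\eta)$. In this case $\omega_{\min}$ is attained, and $\sigma_{\min}^2=\operatorname{tr}D\mathcal I^{-1}D'$.

#### 2.1.3 Risk and inefficiency

A *risk* is a function $G=g^q$ with $q>0$, where $g\colon[0,\infty)^2\to[0,\infty)$ is isotone, convex, homogeneous of degree one, and satisfies $g(1,0)>0$ and $g(0,1)>0$. For MSE, $g$ is the Euclidean norm and $q=2$.

This includes every convex, isotone, homogeneous risk of RKR that depends on both of its arguments. Indeed, their homogeneity factor $\mu_G$ is multiplicative and monotone, hence a power $\nu^q$. Then $G^{1/q}$ is homogeneous of degree one with convex level sets, hence convex.

For $0<r<\infty$ we put

$$R_r(\eta)=g\big(r\omega(\eta),\sigma(\eta)\big),\qquad M(r)=\min_\Psi R_r,\qquad \lambda_r(\eta)=\frac{R_r(\eta)}{M(r)} .\tag{2.1}$$

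A minimizer $\eta_r$ exists, because the level sets of $R_r$ are closed, convex, and bounded in $L_2$. The $G$-inefficiency of $\eta$ is $\lambda_r(\eta)^q$; for MSE it is written $\operatorname{relMSE}(\eta,r)$. At the two ends we put

$$\lambda_0=\sigma/\sigma_{\min},\qquad \lambda_\infty=\omega/\omega_{\min}.$$

### 2.2 Unknown radius

For $0\le a<b\le\infty$, the *cost* is the minimax inefficiency

$$\bar\rho_G(a,b)=\inf_{\eta\in\Psi}\ \sup_{a<r<b}\lambda_r(\eta)^q .\tag{2.2}$$

If $b=\infty$ we assume $\omega_{\min}>0$, which is automatic for contamination. The index $G$ is dropped for MSE. RKR restrict the infimum to pICs that are optimal for some radius in $(a,b)$. By Proposition 2.5, this gives the same value.

### 2.3 Theoretical results

For $m>0$, $0\le x\le1$, and $0<r<\infty$ define

$$J_r(x,m)=\frac{g(r,x)}{x+m}\Big/\min_{0\le y\le1}\frac{g(r,y)}{y+m},\qquad J_\infty(x,m)=\frac{1+m}{x+m}.\tag{2.3}$$

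**Theorem 2.1** *Consider contamination neighborhoods. Let $C_G(a,b)$ be the supremum of $\bar\rho_G(a,b)$ over all ideal models and all $k,p,D$.*

(a) *For every risk $G$ and $0<a<b\le\infty$,*

$$C_G(a,b)=\sup_{m>0}\ \min_{0\le x\le1}\big(J_a(x,m)\vee J_b(x,m)\big)^q ,\tag{2.4}$$

*while $C_G(0,b)=\infty$. For each fixed $k$, the supremum is the same over the location models on $\mathbb R^k$ with spherical log-concave error density and $D=\mathbb I_k$.*

(b) *For MSE and $b^3\le a<b$,*

$$C(a,b)=\frac{(a+b)^2}{4ab}.\tag{2.5}$$

(c) *For MSE, $0<a<b\le\infty$ and $a<b^3$, put $\varepsilon=a^2/b^2$ and $\nu=(a^2+\varepsilon)/(1+a^2)$. Then $C(a,b)=1/\cos^2\phi(z_*)$, where*

$$\phi(z)=\arccos\sqrt{\frac{z-\varepsilon}{1-\varepsilon}}+\arccos\sqrt{\frac\nu z}-\operatorname{arccot}a\tag{2.6}$$

*and $z_*$ is the unique root in $(\nu,1)$ of $z^3=\nu(1+\varepsilon)z-\nu\varepsilon$. In particular,*

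$$C(a,\infty)=\Big(2c^2-c+2(1-c)\sqrt{c+c^2}\Big)^{-2},\qquad c=\frac a{\sqrt{1+a^2}} .\tag{2.7}$$

The next theorem holds for every bias term of Subsection 2.1.2.

**Theorem 2.2** *Let $0<a<b<\infty$ and $\kappa=b/a$. Let $\eta_\circ$ be the MSE-optimal pIC for radius $\sqrt{ab}$.*

(a) *For all $r,r_0\in(0,\infty)$, the MSE-optimal $\eta_{r_0}$ satisfies*

$$\operatorname{relMSE}(\eta_{r_0},r)\le\frac14\Big(\frac r{r_0}+\frac{r_0}r\Big)^2 .$$

*Hence $\operatorname{relMSE}(\eta_\circ,r)\le(1+\kappa)^2/(4\kappa)$ on $[a,b]$.*

(b) *For every risk $G$,*

$$\bar\rho_G(a,b)^{1/q}\le\tfrac12\big(1+\sqrt\kappa\,\big).$$

(c) *Simultaneously for all $r\in[a,b]$ and all risks with $g(1,0)=g(0,1)$,*

$$\lambda_r(\eta_\circ)\le\tfrac12\big(1+\sqrt{1+\kappa}\,\big).$$

(d) *For no $\kappa>1$ can one of the three constants in $\kappa$ be lowered, even if other pICs are allowed and only location models with contamination neighborhoods are considered.*

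We turn to completely unknown radius. Here $\bar\rho_G=\bar\rho^{\,q/2}$ by Proposition 2.5(a), so it suffices to treat MSE. For a random variable $Y\ge0$ with $0<\mathrm EY^2<\infty$, define

$$K(Y)=\inf_{c>0}\Big\{\frac{\mathrm E(Y-c)_+}{\mathrm EY}+\frac{\|Y\wedge c\|_2}{\|Y\|_2}\Big\}.\tag{2.8}$$

Let $B_k=K(\Gamma_k)^{-2}$, where $\Gamma_k$ has the Gamma law of shape $k$. In particular,

$$B_1=(e^{-c}+c/2)^{-2}\approx1.287,\quad\text{where } c>0 \text{ solves } c^2=4\big(1-(1+c)e^{-c}\big).\tag{2.9}$$

**Theorem 2.3** *Consider contamination neighborhoods, and suppose that $e'\Lambda$ has a log-concave density for each $e\in\mathbb R^k\setminus\{0\}$.*

(a) *For all $k,p,D$, we have $\bar\rho(0,\infty)\le25/16$.*

(b) *If $\Lambda$ and $-\Lambda$ have the same law and $p=1$, then $\bar\rho(0,\infty)\le B_1$, for every $k$.*

(c) *If $\Lambda$ has a spherical log-concave density and $D=\mathbb I_k$, then $\bar\rho(0,\infty)\le B_k\le1+1/k$.*

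*The value $B_k$ is attained for $D=\mathbb I_k$ by the model $dP_\theta\propto\exp(\theta'u-|u|)\,du$ at $\theta=0$. Thus $B_1$ in* (b) *and $B_k$ in* (c) *are sharp.*

We do not claim that $25/16$ is sharp. The exponential scale model satisfies the assumption, and RKR compute the cost $1.381$ for it.

Parts (b) and (c) rest on a comparison of models. Let $Y^*$ have the size-biased law $y\,P(Y\in dy)/\mathrm EY$, and put $L_Y=Y^*/\mathrm EY^*$. We write $L\le_{\rm cx}\tilde L$ if $\mathrm Eh(L)\le\mathrm Eh(\tilde L)$ for all convex $h$.

**Theorem 2.4** (a) *For contamination neighborhoods, spherically symmetric $\Lambda$, and $D=\mathbb I_k$, we have $\bar\rho(0,\infty)=K(|\Lambda|)^{-2}$.*

(b) *If $L_Y\le_{\rm cx}L_{\tilde Y}$, then $K(Y)\ge K(\tilde Y)$.*

The proofs use the following form of the characterization in RKR.

**Proposition 2.5** *Let $G$ be any risk and $0\le a<b\le\infty$.*

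(a) *For every $\eta\in\Psi$, $\ \sup_{a<r<b}\lambda_r(\eta)=\lambda_a(\eta)\vee\lambda_b(\eta)$.*

(b) *The infimum in (2.2) is attained. Each minimizer $\eta_*$ satisfies $\lambda_a(\eta_*)=\lambda_b(\eta_*)$ and is $G$-optimal for some radius $r_0\in(a,b)$.*

## 3 Particular Models And Their Cost

In this section the neighborhoods are unconditional contamination neighborhoods, the radius is completely unknown, and the risk is MSE.

### 3.1 Exponential Families

Let $dP_\theta\propto e^{\theta'u}h(u)\,du$ with $h$ log-concave. The scores $u-\mathrm E_\theta u$ have a log-concave law, so the cost is at most $25/16$ at every $\theta$ and for every $D$. Gamma scale with known shape $\ge1$ is an example. For normal location with any known covariance and a real-valued target, the cost is at most $B_1$.

### 3.2 Location

The assumption of Theorem 2.3 concerns the law of the scores. It holds for logistic errors, whose scores are uniform, and for Gumbel errors, whose scores are an affine image of an exponential variable. Log-concavity of the *error density* gives no bound at all, by Theorem 2.1(a).

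For standard normal location with $D=\mathbb I_k$, the cost is nonincreasing in $k$. Indeed, $L_{|\Lambda|}$ has density proportional to $y^k\exp(-\mu_k^2y^2/2)$, where $\mu_k=\mathrm E\chi_{k+1}$ increases with $k$. The ratio of the densities for $k+1$ and $k$ is log-concave. Lemma 4.4 and Theorem 2.4 give the claim.

### 3.3 Regression

Consider linear regression with normal error $U$, an independent spherical regressor $Z$, and $D=\mathbb I_k$. Then $L_{|\Lambda|}$ is distributed as the independent product $L_{|Z|}L_{|U|}$, which dominates $L_{|U|}$ in convex order by Jensen's inequality. So, for every spherical regressor law, the cost is at least that of one-dimensional normal location.

For normal regressors, $L_{|Z|}$ decreases with $k$ in convex order, as just shown. The same holds for regressors uniform on a ball, by Lemma 4.4: the density of $L_{|Z|}$ is then proportional to $y^k$ on $[0,\frac{k+2}{k+1}]$. Multiplication by an independent factor preserves the order. In both cases the cost is therefore nonincreasing in $k$.

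RKR observe these patterns numerically for six dimensions up to 15, in their Subsections 6.1 and 6.8.1.

## 4 Lemmas and Proofs

Throughout, $x(\eta)=\sigma(\eta)/\omega(\eta)$, and

$$\mathcal K=\{(w,s):\ w\ge\omega(\eta),\ s\ge\sigma(\eta)\text{ for some }\eta\in\Psi\}.$$

The set $\mathcal K$ is convex. Since $g(|w|,|s|)$ is a norm on $\mathbb R^2$, the Hahn–Banach theorem gives

$$g(w,s)=\max_{\xi\in\Xi}\,(\xi_1w+\xi_2s),\tag{4.1}$$

where $\Xi$ consists of the $\xi\in[0,\infty)^2$ whose linear form is bounded by $g$.

### 4.1 The Two Endpoints

**Lemma 4.1** *If $x(\eta)\le x(\tilde\eta)$, then $R_r(\eta)/R_r(\tilde\eta)$ is continuous and nondecreasing in $r$. Its limits at $0$ and $\infty$ are $\sigma(\eta)/\sigma(\tilde\eta)$ and $\omega(\eta)/\omega(\tilde\eta)$.*

**Proof** By (4.1), $\ell(t)=\log g(e^t,1)$ is a maximum of convex functions, hence convex. Up to a constant, the logarithm of the ratio is

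$$\ell\big(\log r-\log x(\eta)\big)-\ell\big(\log r-\log x(\tilde\eta)\big).$$

This is an increment of $\ell$ over an interval of fixed length that moves to the right. The limits follow from continuity and homogeneity of $g$. ////

We extend these ratios to $r\in[0,\infty]$ by their limits.

**Proof of Proposition 2.5** (a) For all $r\in[0,\infty]$ we have $\lambda_r(\eta)=\sup_{\tilde\eta}R_r(\eta)/R_r(\tilde\eta)$. Each ratio is continuous and monotone in $r$. Interchange the two suprema.

(b) The function $\lambda_a\vee\lambda_b$ has closed, convex, bounded level sets in $L_2$, so it has a minimizer $\eta_*$.

Suppose $\lambda_a(\eta_*)>\lambda_b(\eta_*)\ge1$. Since $\inf\lambda_a=1$, some $\eta\in\Psi$ has a smaller value of $\lambda_a$. A small step from $\eta_*$ towards $\eta$ lowers the maximum, which is impossible. The reverse inequality is excluded in the same way.

If the common value is $1$, then $\eta_*$ is optimal for all radii in $(a,b)$. Assume it exceeds $1$, and put $Q_r(\eta)=R_r(\eta)/R_r(\eta_*)$. Let $A$ be the set of $r\in[a,b]$ such that $Q_r(\eta)<1$ for some $\eta$ with $x(\eta)\le x(\eta_*)$. Define $B$ likewise with $x(\eta)\ge x(\eta_*)$. Both sets are open in $[a,b]$.

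If $b\in A$, Lemma 4.1 yields an $\eta$ with $Q_a(\eta)\le Q_b(\eta)<1$, contrary to minimality. So $b\notin A$, and similarly $a\notin B$.

Suppose $r\in A\cap B$. Some convex combination of the two corresponding points $(\omega,\sigma)$ then equals $\tau\,(\omega(\eta_*),\sigma(\eta_*))$, and $\tau<1$ by convexity. The same combination of the two pICs beats $\eta_*$ in both $\omega$ and $\sigma$, again a contradiction.

Thus $A$ and $B$ are disjoint proper open subsets of the connected set $[a,b]$, and some $r_0$ lies in neither. Then $\lambda_{r_0}(\eta_*)=1$, which also forces $r_0\in(a,b)$. ////

### 4.2 Least Favorable Models

**Lemma 4.2** *Fix $k\ge1$ and $m>0$. There are location models on $\mathbb R^k$ with spherical log-concave error densities, indexed by $\delta\downarrow0$, with the following property. For contamination neighborhoods, $D=\mathbb I_k$, each risk, and each $r\in(0,\infty]$,*

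$$\lambda_r(\eta)\ge(1-o(1))\,J_r\big(x(\eta),m\big)\qquad\text{uniformly in }\eta\in\Psi .$$

**Proof** Let $0<\delta<1\wedge m$. Take the density proportional to

$$\exp\Big(-(|u|\wedge h)-\frac m\delta\,(|u|-h)_+\Big).$$

It is log-concave, and its location model is $L_2$-differentiable. As $h$ runs through $(0,\infty)$, the probability of $\{|u|>h\}$ passes continuously from $1$ to $0$. Choose $h$ so that it equals $\delta$.

The scores point in direction $u/|u|$. Their length is $1$ for $|u|<h$, and $m/\delta$ for $|u|>h$. Hence every $\eta\in\Psi$ satisfies

$$k=\mathrm E\,\eta'\Lambda\le\sigma(\eta)+m\,\omega(\eta).$$

With $x=x(\eta)\in(0,1]$, this gives

$$\omega(\eta)\ge\frac k{x+m},\qquad R_r(\eta)\ge\frac{k\,g(r,x)}{x+m}.\tag{4.2}$$

Conversely, for $0\le y\le1$, spherical symmetry shows that

$$k\,\frac u{|u|}\;\frac{y\,\mathbf I(|u|\le h)+\mathbf I(|u|>h)}{(1-\delta)y+m}$$

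is a pIC. Its pair $(\omega,\sigma)$ tends to $k\,(1,y)/(y+m)$ as $\delta\to0$. Therefore

$$\limsup M(r)\le k\min_{0\le y\le1}\frac{g(r,y)}{y+m},\qquad \limsup\omega_{\min}\le\frac k{1+m}.$$

Dividing (4.2) by these bounds proves the lemma. ////

**Proof of (2.4)** Lemma 4.2 and Proposition 2.5(a) give "$\ge$", already within the stated class of location models.

For "$\le$", fix any model and put

$$N(w,s)=\max_{r\in\{a,b\}}\frac{g(r|w|,|s|)}{M(r)},$$

where the term for $r=\infty$ is $|w|/\omega_{\min}$. This is a norm on $\mathbb R^2$, and $\bar\lambda:=\bar\rho_G(a,b)^{1/q}=\inf_{\mathcal K}N$.

Separate $\mathcal K$ from the open ball $\{N<\bar\lambda\}$. We obtain a form $\alpha w+\beta s$ that is $\ge1$ on $\mathcal K$ and $<1$ on the ball. Here $\alpha,\beta\ge0$, because $\mathcal K$ is closed under increasing either coordinate. Let

$$S=\{(w,s):\ \alpha w+\beta s=1,\ 0\le s\le w\}.$$

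Then $N\ge\bar\lambda$ on $S$. Since $\sigma\le\omega$, every pair $(\omega(\eta),\sigma(\eta))$ is a multiple, by a factor $\ge1$, of a point of $S$.

If $\beta=0$, the point $(1/\alpha,0)\in S$ lies coordinatewise below all these pairs. If $\alpha=0$, so does $(1/\beta,1/\beta)\in S$. In both cases $N\le1$ at that point, so $\bar\lambda=1$ and nothing is to be shown.

Otherwise put $m=\alpha/\beta$. Then $S$ consists of the points $v_x=(1,x)/(\beta(x+m))$ with $0\le x\le1$, and hence

$$M(r)\ge\frac1\beta\min_{0\le y\le1}\frac{g(r,y)}{y+m},\qquad\omega_{\min}\ge\frac1{\beta(1+m)} .$$

It follows that $\bar\lambda\le N(v_x)\le J_a(x,m)\vee J_b(x,m)$ for every $x\in[0,1]$. ////

**Proof of the rest of Theorem 2.1** Let $g$ be Euclidean, and put $V(m)=\min_x(J_a\vee J_b)$. On $[0,1]$, the function $J_r(\cdot,m)$ decreases strictly to the value $1$ at $y_r=1\wedge(r^2/m)$, and increases strictly afterwards. So $V(m)$ is the common value of $J_a$ and $J_b$ at their unique crossing in $[y_a,y_b]$. There are three ranges of $m$.

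*Range $m\le a^2$.* Here $y_a=y_b=1$, and $V(m)=1$.

*Range $m\ge b^2$.* For $r=a,b$,

$$J_r^2=\frac{(r^2+x^2)(r^2+m^2)}{r^2(x+m)^2}=1+\frac{(r-xm/r)^2}{(x+m)^2}.$$

The crossing is at $x=ab/m$, so

$$V(m)^2=1+\frac{(b-a)^2}{(m+ab/m)^2}.\tag{4.3}$$

This expression increases up to $m=\sqrt{ab}$, where it equals $(a+b)^2/(4ab)$, and then decreases.

*Range $a^2\le m\le b^2$.* Here $y_b=1$. Introduce angles $0<\beta\le\alpha\le\gamma<\pi/2$ by

$$y_a=a\tan\beta,\qquad x=a\tan\alpha,\qquad 1=a\tan\gamma .$$

Then $m=a\cot\beta$, and $\sqrt{a^2+x^2}/(x+m)=\sin\beta/\cos(\alpha-\beta)$. Put $z=\cos^2\alpha+\varepsilon\sin^2\alpha$, which equals $\nu$ at $\alpha=\gamma$. For finite $b$ we have $(b^2+x^2)/(a^2+x^2)=z/\varepsilon$, and therefore

$$J_a=\frac1{\cos(\alpha-\beta)},\qquad J_b=J_a\cos(\gamma-\beta)\sqrt{z/\nu}\,.$$

For $b=\infty$ the same formulas follow from (2.3), with $\varepsilon=0$.

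At the crossing, $z=\nu/\cos^2(\gamma-\beta)$. Consequently $\alpha-\beta=\phi(z)$ and $V(m)=1/\cos\phi(z)$.

As $m$ goes from $a^2$ to $b^2$, this $z$ increases continuously from $\nu$ to $z_b=(b^2+\varepsilon)/(1+b^2)$. The last value is obtained from the crossing $x=a/b$ at $m=b^2$; for $b=\infty$ the limit is $z_b=1$. Differentiation gives

$$2\phi'(z)=\frac{\sqrt\nu}{z\sqrt{z-\nu}}-\frac1{\sqrt{(z-\varepsilon)(1-z)}},$$

which has the sign of

$$H(z)=\nu(z-\varepsilon)(1-z)-z^2(z-\nu)=\nu(1+\varepsilon)z-\nu\varepsilon-z^3 .$$

The function $H$ is concave on $[\nu,1]$, with $H(\nu)>0>H(1)$. So it has a unique root $z_*$ there, and $\phi$ increases before $z_*$ and decreases after it. For finite $b$, substitution yields

$$H(z_b)=\frac{b^2(1-\varepsilon)^3(\varepsilon-b^4)}{(1+a^2)(1+b^2)^3},$$

which has the sign of $a-b^3$.

*Conclusion.* If $a\ge b^3$, then $V$ increases on $[a^2,b^2]$, and $\sqrt{ab}\ge b^2$. Now (4.3) gives (2.5).

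If $a<b^3$, then $z_*<z_b$, and $V$ decreases on $[b^2,\infty)$. So the maximum of $V$ is $1/\cos\phi(z_*)$. For $b=\infty$ we get $z_*=\sqrt\nu=c=\cos\gamma$ and $\phi(z_*)=2\arccos\sqrt c-\arccos c$, which is (2.7).

Finally, $(0,b)$ contains $(t^3,t)$ for small $t$, and $C(t^3,t)\to\infty$ as $t\to0$ by (2.5). Hence $C(0,b)=\infty$. Since all norms on $\mathbb R^2$ are equivalent, the same holds for every risk. ////

### 4.3 Bounds In The Ratio Of The Radii

**Proof of Theorem 2.2** (a) The point $(w,s)=(r_0\omega(\eta_{r_0}),\sigma(\eta_{r_0}))$ is nearest to the origin in the convex set obtained from $\mathcal K$ by stretching the first coordinate by $r_0$. Choose the unit of length so that $w^2+s^2=1$. The corresponding point $(\tilde w,\tilde s)$ of any $\eta\in\Psi$ then satisfies

$$w\tilde w+s\tilde s\ge1.\tag{4.4}$$

Put $t=r/r_0$. By (4.4) and Cauchy–Schwarz, $(t^2\tilde w^2+\tilde s^2)(w^2/t^2+s^2)\ge1$. Hence

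$$\frac{t^2w^2+s^2}{t^2\tilde w^2+\tilde s^2}\le(t^2w^2+s^2)\Big(\frac{w^2}{t^2}+s^2\Big)=1+w^2s^2\Big(t-\frac1t\Big)^2\le\frac14\Big(t+\frac1t\Big)^2 .$$

(b) Let $\eta_a,\eta_b$ be $G$-optimal, and put $\alpha=\lambda_a(\eta_b)-1$ and $\beta=\lambda_b(\eta_a)-1$. Since $R_a\le R_b\le\kappa R_a$,

$$\big(1+\sqrt{\alpha\beta}\,\big)^2\le(1+\alpha)(1+\beta)=\frac{R_a(\eta_b)}{R_b(\eta_b)}\,\frac{R_b(\eta_a)}{R_a(\eta_a)}\le\kappa .$$

If $\alpha+\beta=0$, the cost is $1$. Otherwise take $\eta=(\alpha\eta_a+\beta\eta_b)/(\alpha+\beta)$. By convexity,

$$\lambda_a(\eta)\vee\lambda_b(\eta)\le1+\frac{\alpha\beta}{\alpha+\beta}\le1+\frac{\sqrt{\alpha\beta}}2\le\frac{1+\sqrt\kappa}2 .$$

(c) We may assume $g(1,0)=g(0,1)=1$. Keep the notation of (a), with $r_0=\sqrt{ab}$. Choose $\xi\in\Xi$ attaining (4.1) at $(tw,s)$, and put $y=(t\tilde w,\tilde s)/g(t\tilde w,\tilde s)$. Then $\xi,y\in[0,1]^2$ and $\xi_1y_1+\xi_2y_2\le1$.

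For a unit vector $e$ one has $(u'e)(v'e)\le\frac12(u'v+|u||v|)$. Together with (4.4), this gives

$$\frac{g(tw,s)}{g(t\tilde w,\tilde s)}\le(t\xi_1w+\xi_2s)\Big(\frac{y_1w}t+y_2s\Big)\le\frac{1+\sqrt\Delta}2 ,$$

where, with $A=\xi_1y_2$ and $B=\xi_2y_1$,

$$\Delta=(\xi_1y_1)^2+(\xi_2y_2)^2+t^2A^2+B^2/t^2 .$$

Suppose $t\ge1$. From $(1-A^2)(t^2-B^2/t^2)\ge0$ we get

$$t^2A^2+B^2/t^2\le t^2+A^2B^2/t^2\le t^2+2AB .$$

Thus $\Delta\le(\xi_1y_1+\xi_2y_2)^2+t^2\le1+\kappa$. For $t\le1$, exchange $A$ with $B$ and $t$ with $1/t$.

(d) Keep $\kappa$ fixed and let $b<1$ be small. Then $a\ge b^3$, and (2.5) shows that the constant in (a) is sharp.

For (b), take $g=w\vee s$ and $m=\sqrt{ab}$. For $r\le1$,

$$J_r(x,m)=\frac{(r\vee x)(r+m)}{r(x+m)}.\tag{4.5}$$

So $J_a\ge\frac12(1+\sqrt\kappa)$ for $x\ge m$, and $J_b\ge\frac12(1+\sqrt\kappa)$ for $x\le m$. Apply (2.4).

For (c), put $h=\sqrt{1+\kappa}$, $m=a(h-1)<b$, and $x_0=a(h+1)$. If $x\ge x_0$, then (4.5) gives $J_a\ge(1+h)/2$ for $g=w\vee s$. If $x\le x_0$, then $g=w+s$ gives

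$$J_b=\frac{b+x}{m+x}\cdot\frac{1+m}{1+b}\ge\frac{b+x_0}{(m+x_0)(1+b)}=\frac{1+h}{2(1+b)} .$$

The models of Lemma 4.2 do not depend on the risk. In them, every pIC therefore has $\lambda_a$ or $\lambda_b$ at least $(1-o(1))(1+h)/(2+2b)$ for one of these two risks. Let $\delta\to0$, and then $b\to0$. ////

### 4.4 Spherical Scores And Convex Order

**Lemma 4.3** *$K(Y)$ is the maximum of $\mathrm E\,\psi Y$ over all random variables $\psi$ with*

$$0\le\psi\le1/\mathrm EY,\qquad\|\psi\|_2\le1/\|Y\|_2 .\tag{4.6}$$

*It is attained by $\psi_Y=(Y\wedge c)/(c\,\mathrm EY)$, where $c$ solves $\|Y\wedge c\|_2/c=\mathrm EY/\|Y\|_2$. This $c$ attains (2.8).*

**Proof** For $\psi$ as in (4.6) and any $c>0$, the sum $\mathrm E\psi Y=\mathrm E\psi(Y-c)_++\mathrm E\psi(Y\wedge c)$ is at most the expression in (2.8). For the stated $c$ and $\psi_Y$, equality holds in both terms.

It remains to see that $c$ exists. The function $\|Y\wedge c\|_2/c$ is continuous, with limit $P(Y>0)^{1/2}$ at $0$ and limit $0$ at $\infty$. By Cauchy–Schwarz, the first limit exceeds $\mathrm EY/\|Y\|_2$ unless $Y$ takes only one positive value. In that case this value serves as $c$. ////

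For exponential $Y$ the lemma gives (2.9). The constant $\psi=1/\|Y\|_2$ shows $K(Y)\ge\mathrm EY/\|Y\|_2$, and hence $B_k\le1+1/k$.

**Proof of Theorem 2.4** (a) Let $Y=|\Lambda|$. Every pIC satisfies $k\le\mathrm E|\eta|Y$. Conversely, let $\psi\ge0$ be a square integrable function of $Y$ with $\mathrm E\psi Y>0$. By spherical symmetry,

$$\frac{k\,\psi}{\mathrm E\psi Y}\,\frac\Lambda Y\,\mathbf I(Y>0)\tag{4.7}$$

is a pIC. The choices $\psi=1$ and $\psi=Y$ show that $\omega_{\min}=k/\mathrm EY$ and $\sigma_{\min}=k/\|Y\|_2$.

If $\lambda=\lambda_0(\eta)\vee\lambda_\infty(\eta)$, then $|\eta|/(k\lambda)$ satisfies (4.6). Hence $1/\lambda\le K(Y)$. Equality holds for (4.7) with $\psi=\psi_Y$.

(b) Write $L=L_Y$ and $\tilde L=L_{\tilde Y}$. Substitute $\varphi=\psi\,\mathrm EY$ in Lemma 4.3, and pass to the size-biased law. This gives

$$K(Y)=\max\big\{\mathrm E\varphi(L):\ 0\le\varphi\le1,\ \mathrm E[\varphi(L)^2/L]\le1\big\}.$$

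By Strassen's (1965) theorem, $L\le_{\rm cx}\tilde L$ implies that there is a coupling with $\mathrm E[\tilde L\mid L]=L$. Let $\tilde\varphi$ be optimal for $\tilde L$, and put $\varphi(L)=\mathrm E[\tilde\varphi(\tilde L)\mid L]$. By conditional Cauchy–Schwarz,

$$\varphi(L)^2\le L\;\mathrm E\big[\tilde\varphi(\tilde L)^2/\tilde L\bigm| L\big].$$

So $\varphi$ is feasible, and $K(Y)\ge\mathrm E\varphi(L)=K(\tilde Y)$. ////

The following criterion is standard; confer Karlin and Novikoff (1963) and Whitt (1985).

**Lemma 4.4** *Let $L,\tilde L>0$ have equal finite means and densities $f$ and $\tilde f$, where $f=v\tilde f$ with $v\ge0$ log-concave. Then $L\le_{\rm cx}\tilde L$.*

**Proof** The set $\{v>1\}$ is an interval. If it is null, or reaches $0$ or $\infty$, the laws are stochastically ordered, hence equal. Otherwise, for convex $h$, let $\ell$ be the affine function that agrees with $h$ at the two endpoints. Then $(h-\ell)(f-\tilde f)\le0$ everywhere, and $\int\ell\,(f-\tilde f)=0$. ////

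### 4.5 Log-Concave Scores

**Proof of Theorem 2.3(c)** Let $Y$ be the length of a vector in $\mathbb R^k$ with spherical log-concave density. The density of $L_Y$ is $y^k$ times a log-concave function. That of $L_{\Gamma_k}$ is proportional to $y^ke^{-(k+1)y}$. By Lemma 4.4 and Theorem 2.4(b),

$$L_Y\le_{\rm cx}L_{\Gamma_k},\qquad K(Y)\ge K(\Gamma_k).\tag{4.8}$$

Now apply Theorem 2.4(a). In the model named in the theorem, $\Lambda(u)=u$ and $|\Lambda|$ is distributed as $\Gamma_k$, so equality holds there. ////

Without spherical symmetry, we obtain pICs by separation.

**Lemma 4.5** *Let $\mathcal C=\{\chi\in L_2(P):\mathrm E\chi=0,\ |\chi|\le u,\ \|\chi\|_2\le v\}$ and $d\in\mathbb R^k$. Suppose that for each $e\ne0$ some $\chi\in\mathcal C$ satisfies $\mathrm E\,\chi\,e'\Lambda\ge e'd$. Then $\mathrm E\chi\Lambda=d$ for some $\chi\in\mathcal C$.*

**Proof** The set $\mathcal C$ is convex and weakly compact, so $\{\mathrm E\chi\Lambda:\chi\in\mathcal C\}$ is convex and compact. By assumption, no hyperplane strictly separates $d$ from it. ////

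**Proof of Theorem 2.3(b)** Write $D=d'$. Fix $e\ne0$, and put $Y=|e'\Lambda|$. Every pIC satisfies $e'd=\mathrm E\,\eta\,e'\Lambda$. Therefore

$$|e'd|\le\omega_{\min}\,\mathrm EY,\qquad|e'd|\le\sigma_{\min}\|Y\|_2 .$$

The function $\chi=|e'd|\,\psi_Y\operatorname{sign}(e'\Lambda)/K(Y)$ is centered, by symmetry, and $\mathrm E\,\chi\,e'\Lambda=|e'd|$. By (4.8) in dimension one, $1/K(Y)\le\sqrt{B_1}$. Hence

$$|\chi|\le\sqrt{B_1}\,\omega_{\min},\qquad\|\chi\|_2\le\sqrt{B_1}\,\sigma_{\min}.$$

Lemma 4.5 yields a pIC with the same two bounds. Proposition 2.5(a) completes the proof. ////

**Proof of Theorem 2.3(a)** Rescale $D$ so that $\sigma_{\min}=1$. We construct a pIC with $\lambda_0\vee\lambda_\infty\le5/4$ in two steps.

*Step 1: a pIC from Wilcoxon scores.* Fix $e\ne0$. Let $X=e'\Lambda$ have distribution function $F$, and let $\tilde X$ be an independent copy. Then $X-\tilde X$ is symmetric and log-concave. Apply (4.8) in dimension one to $Y=|X-\tilde X|$, with the convex function $1/y$. We obtain

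$$\frac{\mathrm EY^2}{(\mathrm EY)^2}=\mathrm E\frac1{L_Y}\le\mathrm E\frac1{L_{\Gamma_1}}=2 .$$

Since $\mathrm EY^2=2e'\mathcal Ie$, it follows that

$$2\,\mathrm E\big(2F(X)-1\big)X=\mathrm E|X-\tilde X|\ge(e'\mathcal Ie)^{1/2}.$$

Let $d_j'$ be the $j$-th row of $D$, and put $s_j^2=d_j'\mathcal I^{-1}d_j$, so that $\sum_js_j^2=1$. The function $\chi=2s_j(2F(X)-1)$ is uniform on $[-2s_j,2s_j]$, and

$$\mathrm E\chi X\ge s_j(e'\mathcal Ie)^{1/2}\ge e'd_j .$$

By Lemma 4.5 there is a centered $\chi_j$ with $\mathrm E\chi_j\Lambda=d_j$, $|\chi_j|\le2s_j$, and $\mathrm E\chi_j^2\le\frac43s_j^2$. So $\eta^W=(\chi_1,\dots,\chi_p)'$ is a pIC with

$$\omega(\eta^W)\le2,\qquad\sigma(\eta^W)^2\le\tfrac43 .$$

*Step 2: mixing with a most robust pIC.* Let $\eta_\infty$ attain $w=\omega_{\min}\in[1,2]$. If $w\ge8/5$, then $\eta^W$ already has the required property. Otherwise put

$$t=\frac w{4(2-w)}\in(0,1),\qquad\eta=(1-t)\,\eta_\infty+t\,\eta^W .$$

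Then $\omega(\eta)\le w+t(2-w)=\frac54w$.

With $\hat\eta=D\mathcal I^{-1}\Lambda$, every pIC satisfies $\sigma(\eta)^2=1+\|\eta-\hat\eta\|_2^2$. So it remains to show that $\|\eta-\hat\eta\|_2\le3/4$. We have $\sigma(\eta_\infty)\le w$ and $\sqrt{w^2-1}\le\sqrt2\,w-1$. Thus

$$\|\eta-\hat\eta\|_2\le(1-t)\sqrt{w^2-1}+\frac t{\sqrt3}\le\frac{(8-5w)(\sqrt2\,w-1)+w/\sqrt3}{4(2-w)} .$$

The right side is at most $3/4$ exactly if

$$5\sqrt2\,w^2-\Big(8+8\sqrt2+\frac1{\sqrt3}\Big)w+14\ge0 .$$

This holds for all $w$, because $(8+8\sqrt2+1/\sqrt3)^2<395.7<280\sqrt2$. Hence $\sigma(\eta)\le5/4$. ////

## 5 Tabulated Worst-Case Inefficiencies

The entries are rounded values of the formulas in Section 2.

### 5.1 Contamination Neighborhoods, MSE (Theorem 2.1)

| $(a,b)$ | $(\frac18,\frac12)$ | $(\frac14,1)$ | $(\frac12,2)$ | $(\frac12,\infty)$ | $(1,\infty)$ |
|---|---|---|---|---|---|
| $C(a,b)$ | 1.563 | 1.494 | 1.295 | 1.410 | 1.140 |

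### 5.2 Any Type Of Neighborhood, $q=2$ (Theorem 2.2)

| $b/a$ | MSE | any one risk | all risks with $g(1,0)=g(0,1)$ at once |
|---|---|---|---|
| 2 | 1.125 | 1.457 | 1.866 |
| 4 | 1.563 | 2.250 | 2.618 |
| 9 | 2.778 | 4.000 | 4.331 |

The ratios 4 and 9 correspond to the columns $\rho=\frac12$ and $\rho=\frac13$ of RKR.
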